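# How Fast Can an Online Learner Become Feasible?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system often hears about a constraint only by violating it. Kolev, Martius and Muehlebach showed that such feedback suffices for $\mathcal O(\sqrt T)$ regret with violation $\mathcal O(t^{-1/2})$ in every round $t$. We determine the optimal decay exponent of the violation, for fixed unknown constraints, in every dimension $n$. For deterministic learners it is $1$ in the plane and $1/2$ for all $n\ge3$. Randomized learners do strictly better in every dimension $n\ge 3$, provided that each cost is chosen without seeing the current decision. Their optimal exponent is $3/4$ for $3\le n\le7$ and $\frac12+\frac2{n+1}$ for $n\ge7$. Our violation bounds hold on every sample path and require neither Slater's condition nor a known feasible point. We also find the optimal exponents for every regret budget $T^\rho$ with $1/2\le\rho<1$.

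## 1 Introduction

A controller may learn of a limit only when an alarm is raised, and a scheduler may learn of a capacity only when it is exceeded. Such a learner cannot tell how close it is to the boundary, so it must enter new territory in small steps. Kolev et al. (2023) modeled this situation by a *constraint violation oracle*. Their algorithm CVV-Pro has optimal regret, and its violation decays as $1/\sqrt t$. We ask whether this feasibility rate is optimal as well.

Let $\mathcal C=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,m\}$. We measure violation and regret by

$$\nu(x)=\max\{0,-g_1(x),\dots,-g_m(x)\},\qquad \mathrm{Reg}_t=\sum_{s\le t}f_s(x_s)-\min_{u\in\mathcal C}\sum_{s\le t}f_s(u).$$

Fix $\rho\in[1/2,1)$. An exponent $a$ is *attainable* if some learner guarantees, on all instances and for all $t\ge1$,

$$\mathbb E\,\mathrm{Reg}_t\le Ct^\rho\qquad\text{subject to}\qquad \nu(x_t)\le Ct^{-a}\ \text{ almost surely}.\tag{1}$$

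The constant $C$ may depend on $n,\rho,a$, but not on $m$ or the instance. We write $\mathcal B_r$ for the closed Euclidean ball of radius $r$ around the origin, and rescale all problem constants to one.

**Assumption 1.1.** **1)** Each $f_t:\mathbb R^n\to\mathbb R$ is convex, and $1$-Lipschitz on $\mathcal B_4$. **2)** Each $g_i:\mathbb R^n\to\mathbb R$ is concave and $1$-smooth, and $1$-Lipschitz on $\mathcal B_4$. **3)** $\emptyset\ne\mathcal C\subseteq\mathcal B_1$.

**Assumption 1.2 (Interaction protocol).** The constraints are fixed and unknown. In round $t$:

1. The learner draws $x_t\in\mathbb R^n$.
2. The environment selects $f_t$. A *reactive* environment sees $x_1,\dots,x_t$, while a *non-reactive* one sees only $x_1,\dots,x_{t-1}$.
3. The learner receives $f_t$, and receives $(i,g_i(x_t),\nabla g_i(x_t))$ for each $i$ with $g_i(x_t)\le0$.

In the protocol of Kolev et al., the environment is reactive and reveals only the value and gradient of $f_t$ at $x_t$. For linear costs the two kinds of cost feedback coincide.

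### 1.1 Related Work

Most work on online convex optimization (Zinkevich, 2003) with functional constraints controls the cumulative violation (Mahdavi et al., 2012; Sinha and Vaze, 2024; Balasundaram et al., 2026). That metric permits a large violation in a late round, which (1) forbids. To our knowledge, the exponent $1/2$ of Kolev et al. (2023) was the best known for (1) with $\rho=1/2$ under their oracle, and no matching lower bound was known.

Hutchinson and Alizadeh (2025) obtain $\mathcal O(\sqrt T)$ regret with no violation. Their learner starts from a strictly feasible point and observes the constraint value and a subgradient at feasible decisions too. Chaudhary and Kalathil (2022) and Sridharan and Yoo (2024) also observe noisy constraint values at feasible decisions. Like Sridharan and Yoo, we maintain an inner and an outer estimate of the feasible set.

Projection-free methods query points that they do not play (Garber and Kretzu, 2022; Mhammedi, 2022). In this line, Aggarwal (2026) builds an inner polytope in fixed dimension from linear optimization calls. In our problem every query is a decision, so it incurs both regret and violation.

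We use the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975), and the center-of-gravity method of Levin (1965) and Newman (1965). The idea of shrinking a region of plausible comparators, and paying for the neglected ones with negative regret, comes from bandit convex optimization (Hazan and Li, 2016; Bubeck et al., 2017).

### 1.2 Main Contributions

We prove that the supremum of the attainable exponents is as follows.

| | $n=1$ | $n=2$ | $3\le n\le7$ | $n\ge7$ |
|---|---|---|---|---|
| Deterministic learner, or reactive environment | $\infty$ | $2\rho$ | $\rho$ | $\rho$ |
| Randomized learner and non-reactive environment | $\infty$ | $2\rho$ | $\frac{1+\rho}2$ | $\rho+\frac{4(1-\rho)}{n+1}$ |

For $\rho=1/2$ this has three consequences.

1. In its own protocol, CVV-Pro has the optimal exponent exactly when $n\ge3$. In the plane the optimal exponent is $1$.

2. Against a non-reactive environment, the rate $t^{-1/2}$ can be improved by a power of $t$ in every dimension. The optimal exponent equals $3/4$ from dimension three to dimension seven, and only then decreases.

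3. Randomization is necessary for this improvement when $n\ge3$, although the costs are convex and fully revealed. The usual derandomization, which plays the mean decision, fails because it changes the constraint feedback.

### 1.3 Outline

Section 2 treats $n\le2$ and introduces a surveying procedure. Section 3 builds the main algorithm on it, and Section 4 gives the matching lower bounds. The proofs for Sections 3 and 4 are in Appendices A and B.

## 2 Online Learning in Dimensions One and Two

### 2.1 Gradient Steps, Cuts and Centroids

Let $S\subseteq\mathcal B_2$ be closed and convex, let $y\in S$, and let $y^+=\mathrm{Proj}_S(y-\eta\nabla f_t(y))$, where $\nabla f_t$ is any subgradient. The standard inequality for online gradient descent is

$$f_t(y)-f_t(u)\le\frac{\|y-u\|^2-\|y^+-u\|^2}{2\eta}+\frac\eta2\qquad(u\in S).\tag{2}$$

The function $\nu$ is convex, and $1$-Lipschitz on $\mathcal B_4$. Playing $w$ reveals $\nu(w)$. If $\nu(w)>0$, a most violated constraint $i$ also gives the affine function

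$$h_w(x)=-g_i(w)-\nabla g_i(w)^\top(x-w),\qquad\text{with } h_w\le\nu\text{ and }h_w(w)=\nu(w).$$

We use two classical facts about a convex body $P\subset\mathbb R^d$ with centroid $c$.

- **(C1)** Every closed halfspace containing $c$ contains at least a fraction $1/e$ of the volume of $P$ (Grünbaum, 1960).
- **(C2)** $c-P\subseteq d\,(P-c)$ (see Schneider, 2014).

### 2.2 Surveying a Convex Set

A *test* of a point $z$ either accepts $z$ or returns a closed convex set that does not contain $z$.

> **Algorithm 1: Survey$(D,\delta,r)$**
>
> **Input:** a convex body $D\subseteq\mathcal B_2$ and $0<r\le\delta\le1$.
>
> Take a $\sqrt\delta$-net $Q$ of the sphere of radius $4$, with $|Q|=\mathcal O(\delta^{-(n-1)/2})$. For each $q\in Q$, run a *thread* that starts with $E=D$ and repeats the following while $\mathrm{vol}\,E\ge\mathrm{vol}\,\mathcal B_r$:
>
> 1. Test the centroid $z$ of $E$.
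> 2. If $z$ is accepted, intersect $E$ with $\{x:(x-z)^\top(z-q)\le0\}$. Otherwise intersect $E$ with the returned set.

The *direct test with tolerance $\varepsilon$* plays $z$. It accepts if $\nu(z)\le\varepsilon$ and otherwise returns $\{h_z\le\varepsilon\}$. For $\varepsilon\le1$ this halfspace contains $\mathcal C+\mathcal B_\varepsilon$.

### 2.3 Structural Result

**Theorem 2.1 (Low Dimension).** *Suppose Assumptions 1.1 and 1.2 hold and $n\le2$. If $n=1$, fix any $a\ge1$. A deterministic learner, using only $\nabla f_t(x_t)$ as cost feedback, guarantees for all $t\ge1$:*

- **(regret)** $\mathrm{Reg}_t=\mathcal O(t^\rho)$;
- **(feasibility)** $\nu(x_t)=\mathcal O(t^{-a})$ *if $n=1$, and* $\nu(x_t)=\mathcal O(t^{-2\rho}\ln^2(2t))$ *if $n=2$.*

### 2.4 Proof of Theorem 2.1

The following lemma holds in every dimension.

**Lemma 2.2 (Survey).** *Each thread makes $\mathcal O(\ln(2/r))$ tests. Suppose that $u+\mathcal B_r$ lies in $D$ and in every returned set. Then the set $Z$ of accepted points is non-empty, and $\mathrm{dist}(u,\mathrm{conv}\,Z)\le2\delta$.*

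*Proof.* By (C1), each test multiplies $\mathrm{vol}\,E$ by at most $1-1/e$. This bounds the number of tests.

Fix a unit vector $\theta$. The ray $u+s\theta$ meets the sphere of radius $4$ at some $s\ge2$. Let $q\in Q$ be within $\sqrt\delta$ of that point. Then $\theta^\top(q-u)\ge1$, and the component of $q-u$ orthogonal to $\theta$ has norm at most $\sqrt\delta$. Hence $\|q-u\|\le\theta^\top(q-u)+\delta$.

When thread $q$ stops, some $x\in u+\mathcal B_r$ has been removed, necessarily at an accepted point $z$. Thus $(x-z)^\top(z-q)>0$, which gives $\|z-q\|\le\|x-q\|\le\|u-q\|+r$. Therefore

$$\theta^\top z\ge\theta^\top q-\|z-q\|\ge\theta^\top u-2\delta.$$

Since $\theta$ was arbitrary, the claim follows. ∎

We use periods of length $T=T_0,2T_0,4T_0,\dots$, where $T_0$ is a large constant. Set $\varepsilon_T=T^{-a}$ if $n=1$, and $\varepsilon_T=T^{-2\rho}\ln^2T$ if $n=2$. Period $T$ starts with a polytope $S\subseteq\mathcal B_2$ such that $\nu\le\varepsilon_T$ on $S$ and $\mathcal C\subseteq S+\mathcal B_{2\varepsilon_T}$. An initial run of Survey$(\mathcal B_2,\varepsilon_{T_0},\varepsilon_{T_0})$, with direct tests of tolerance $\varepsilon_{T_0}$, provides the first polytope in $\mathcal O(1)$ rounds.

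In period $T$, run Survey$(\mathcal B_2\cap(S+\mathcal B_{3\varepsilon_T}),\varepsilon_{2T},\varepsilon_{2T})$ with direct tests of tolerance $\varepsilon_{2T}$. By Lemma 2.2 this takes $\mathcal O(T^\rho)\le T$ rounds, and the accepted points span a valid polytope for the next period. In the remaining rounds, run online gradient descent on $S$ with $\eta=T^{-1/2}$.

**Regret.** By (2), any initial part of the period contributes at most $\mathcal O(T^\rho)+\mathcal O(\sqrt T)+2T\varepsilon_T=\mathcal O(T^\rho)$. These bounds sum geometrically.

**Feasibility.** Every decision of the period has $\nu\le4\varepsilon_T$ and is played at a time $t=\mathcal O(T)$. ∎

## 3 Online Learning in Higher Dimensions

### 3.1 Problem Formulation

For $n\ge3$ we aim at the exponent

$$a_n=\rho+(1-\rho)\min\Big\{\frac12,\frac4{n+1}\Big\}.$$

An informal calculation explains this value. A ball has about $\delta^{-(n-1)/2}$ disjoint caps of height $\delta$. With violation at most $\varepsilon$, crossing a cap takes $\delta/\varepsilon$ plays. Crossing it only when the costs demand it therefore incurs regret $\Delta=\delta^2/\varepsilon$.

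If $\Delta\gg T^\rho$, the caps must be crossed in advance. The environment can charge about $\Delta/T$ for each exploratory play while keeping all caps competitive. We thus need

$$\delta^{-(n-1)/2}\cdot\frac\delta\varepsilon\cdot\frac\Delta T\lesssim T^\rho,\qquad\text{that is,}\qquad\delta^{(7-n)/2}\lesssim\varepsilon^2T^{1+\rho}.$$

For $n<7$ the largest caps are the obstacle. For $n>7$ it is the smallest relevant ones, with $\delta^2=\varepsilon T^\rho$.

The difficulty is that adversarial costs keep changing which regions are cheap to explore. We track this with a single shrinking convex body in $\mathbb R^{n+1}$.

### 3.2 The Secure-and-Survey Algorithm

We again use periods of length $T=T_0,2T_0,\dots$, and count rounds from the start of the period. With $a=a_n$, set

$$L=\ln T,\qquad\kappa=T^a,\qquad\varepsilon=L^{8n+17}/\kappa,\qquad\eta=T^{-1/2},\qquad\gamma=L^{-2}.$$

The period receives a non-empty polytope $S\subseteq\mathcal B_2$ on which $\nu\le2\varepsilon$. The first one comes from an initial direct survey, as in Section 2.4.

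**Inner and outer sets.** Let $Z_t$ be the set of points accepted in this period before round $t$, and let $S_t=\mathrm{conv}(S\cup Z_t)$. Let $K_t$ be the intersection of $\mathcal B_2$ with all cuts made in this period before round $t$. Starting from any $y_1\in S$, we compute

$$y_{t+1}=\mathrm{Proj}_{S_t}(y_t-\eta\nabla f_t(y_t)).$$

**Surplus.** For $u\in\mathcal B_2$, define

$$d_t(u)=f_t(u)-f_t(y_t)+\frac{\|y_t-u\|^2-\|y_{t+1}-u\|^2}{2\eta}+\frac\eta2,$$

$$\sigma_t(u)=T^\rho+\kappa\,\mathrm{dist}(u,S)^2+\sum_{s<t}d_s(u),\qquad\hat\sigma_t(u)=\max_{s\le t}\sigma_s(u).$$

The *surplus* $\sigma_t(u)$ is the unspent part of a regret allowance against $u$. Put

$$A_t(\Delta)=\{u\in K_t:\hat\sigma_t(u)\le\Delta\},\qquad \mathcal P_t=\{0\}\cup\{(u,1)/\Delta:\ \Delta>0,\ u\in A_t(\Delta)\}.$$

The sets $\mathcal P_t\subset\mathbb R^{n+1}$ are decreasing convex bodies (Appendix A.1).

**Probes.** A probe walks from a base $b$ toward a target $z$ for as long as $z$ stays in $A_t(\Delta)$.

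> **Algorithm 2: Probe$(b,z,\Delta,\delta,p)$**
>
> **Requirements at launch:** $b\in S_t$, $z\in\mathcal B_2$, $\mathrm{dist}(z,S_t)\le\delta$ and $\delta\ge\varepsilon$.
>
> Let $J=1+\lceil(\delta/\varepsilon)\ln(4/\varepsilon)\rceil$. The waypoints are $w_j=z+(1-\varepsilon/\delta)^j(b-z)$ for $j<J$, and $w_J=z$. For $j=1,\dots,J$:
>
> 1. Keep $w_j$ current for $\lceil3L/p\rceil$ rounds, and play it with probability $p$ in each. If it is never drawn, play it in an *extra round*.
> 2. If $j=J$ and $\nu(z)\le\varepsilon$, **accept** $z$ and stop. Otherwise, if $j=J$ or $\nu(w_j)>2\varepsilon$, make the cut $\{h_{w_j}\le\varepsilon\}$.
>
> As soon as $z\notin A_t(\Delta)$, possibly at launch, stop, **reject** $z$ and return $A_t(\Delta)$.

Extra rounds do not advance the counter $t$, and the algorithm ignores their cost functions. They do count toward the regret.

> **Algorithm 3: Secure-and-Survey (one period)**
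>
> In each round, use one fresh random draw to select at most one running probe, each with its probability $p$, and play its current waypoint. If none is selected, play $y_t$. Repeat the following *phase* until $T$ rounds have elapsed.
>
> 1. **Mark.** Let $\mathcal P$ be the current body and $\bar c=(c,1)/\Delta_c$ its centroid. Use the norm with unit ball $\mathcal W=(\mathcal P-\bar c)\cap(\bar c-\mathcal P)$. Choose a maximal $\gamma$-separated set $V\subseteq\gamma\bar c+(1-\gamma)\mathcal P$ containing $\bar c$.
> 2. **Secure.** For each $(z,1)/\Delta\in V$ in turn, run Probe$(\mathrm{Proj}_S(z),z,\Delta,\sqrt{\Delta/\kappa},L^{-4n-8})$. If a probe rejects, end the phase.
> 3. **Survey.** Let $\delta_k=2^{-k}$ and $\Delta_k=256\kappa\delta_k^2$. For each *level* $k=0,1,\dots$ with $\Delta_k\ge T^\rho$ in turn, run Survey$(D_k,\delta_k,1/T)$. Here $D_k=\mathcal B_2\cap(\mathrm{conv}\,Z_t+\mathcal B_{6\delta_k})$ is fixed when the level starts. Its $N_k$ threads run in parallel and test $z$ by Probe$(c,z,\Delta_k,6\delta_k,p_k)$, where $p_k=T^\rho/(L^3N_k\Delta_k)$. After the last level, wait. As soon as $c\notin A_t(\Delta_c)$ during this step, drop all probes and end the phase.
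>
> **Output:** $S'=\mathrm{conv}\,Z_{T+1}$, the polytope for the next period.

### 3.3 Main Contribution

**Theorem 3.1 (Randomized Learner).** *Suppose Assumptions 1.1 and 1.2 hold, $n\ge3$, and the environment is non-reactive. For a sufficiently large $T_0=T_0(n,\rho)$, Secure-and-Survey guarantees at every time $t\ge1$ of the interaction:*

- **(regret)** $\mathbb E\,\mathrm{Reg}_t=\mathcal O(t^\rho)$;
- **(feasibility)** $\nu(x_t)=\mathcal O\big(t^{-a_n}\ln^{8n+17}(2t)\big)$ *on every sample path.*

**Theorem 3.2 (Deterministic Learner).** *Under Assumptions 1.1 and 1.2, a deterministic variant guarantees $\mathrm{Reg}_t=\mathcal O(t^\rho)$ and $\nu(x_t)=\mathcal O\big(t^{-\rho}\ln^{8n+17}(2t)\big)$ against every environment.*

For $\rho=1/2$, the exponent in Theorem 3.2 is already attained by CVV-Pro, without logarithms.

The proofs rest on Lemma A.3: securing polylogarithmically many points keeps the surplus of *every* feasible comparator above half of its running maximum. A region that has become expensive to survey therefore keeps enough surplus to pay for reaching it later.

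## 4 Lower Bound Examples

**Theorem 4.1 (Lower Bounds).** *The exponent $a$ is not attainable in the following cases, even for linear costs:*

1. *$n=2$ and $a>2\rho$, with costs fixed in advance;*
2. *$n\ge3$ and $a>a_n$, with costs fixed in advance;*
3. *$n\ge3$ and $a>\rho$, if the environment is reactive or the learner is deterministic.*

Hiding a linear constraint would not prove this, since a few early plays far from the origin would reveal it. We instead hide a small bump in a curved constraint.

Fix a smooth $\phi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathcal B_2$, is supported in some $\mathcal B_{r_0}$, and has gradient and Hessian of norm at most $1$. A dilated cutoff function has these properties. For $\delta>0$ with $r_0\sqrt\delta\le1/2$, choose $N=\Omega(\delta^{-(n-1)/2})$ unit vectors $\theta_j$ with $e_1^\top\theta_j\ge0$ such that the balls $U_j=\theta_j+\mathcal B_{r_0\sqrt\delta}$ are disjoint. Let

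$$\psi_j(x)=4-\|x+\theta_j\|^2=\|x-\theta_j\|^2+2(1-\|x\|^2).\tag{3}$$

The *base instance* has the constraints $g_0(x)=(1-\|x\|^2)/16$ and $g_j=\psi_j/16$ for $j=1,\dots,N$. Its feasible set is $\mathcal B_1$. For $0<\zeta\le\delta$, *instance $(j,\zeta)$* replaces $g_j$ by

$$\frac1{16}\Big[\psi_j(x)-\zeta\,\phi\Big(\frac{x-\theta_j}{\sqrt\delta}\Big)\Big].$$

The Hessian of this function has eigenvalues in $[-3/16,-1/16]$, and its gradient has norm at most $11/16$ on $\mathcal B_4$. The origin remains feasible. Thus all these instances satisfy Assumption 1.1. Appendix B shows that they force the learner to approach each $\theta_j$ slowly.

## 5 Broader Impact

The results describe what is possible in principle when a system learns its limits only by exceeding them. The constants depend heavily on the dimension, and we make no claim of computational efficiency. CVV-Pro, in contrast, has dimension-free constants and inexpensive iterations.

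## 6 Conclusion

We determined the optimal feasibility exponent under a constraint violation oracle, for every dimension and every regret budget $T^\rho$ with $1/2\le\rho<1$. Randomization helps exactly when $n\ge3$, and the obstacle changes from large caps to small ones at $n=7$.

We have not determined the logarithmic factors, and our upper bounds concern fixed constraints. Theorem 3.1 uses the whole cost function. The optimal randomized exponent for nonlinear costs with gradient feedback alone remains open for $n\ge3$.

## A Proof of Theorems 3.1 and 3.2

**Outline.** We bound the violation and the number of phases (A.1), prove the key property of the surplus (A.2), and bound the cost and duration of exploration (A.3 and A.4). These subsections concern one period and hold on every sample path. Their hidden constants depend only on $n$, and $T_0$ is chosen afterwards. Subsection A.5 combines the periods.

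### A.1 Structural Properties

We have $0\le a-\rho\le1/4$ and $1/2\le a<1$. For large $T$ it follows that $1/T\le\varepsilon\le T^{-1/8}/16$, while every $\delta_k$ and every probe parameter $\delta$ is at least $T^{-1/8}/16$. A securing target satisfies $\kappa\,\mathrm{dist}(z,S)^2\le\Delta$. Hence all probes meet their requirements. Since $N_kp_k\le1$, the selection probabilities sum to at most one.

**Lemma A.1 (Probes).** *Every decision satisfies $\nu\le3\varepsilon$. A probe that is not dropped accepts or rejects within $\mathcal O(L^2\delta/(\varepsilon p))$ rounds.*

*Proof.* By convexity, $\nu\le2\varepsilon$ on $S_t$. This covers $y_t$ and $w_0=b$, and gives $\nu(z)\le2\varepsilon+\delta$. If $\nu(w_j)\le2\varepsilon$ and $j+1<J$, then

$$\nu(w_{j+1})\le(1-\varepsilon/\delta)\,2\varepsilon+(\varepsilon/\delta)(2\varepsilon+\delta)=3\varepsilon.$$

For $j+1=J$ the same bound follows from $\|w_{J-1}-z\|\le\varepsilon$.

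If $\nu(w_j)>2\varepsilon$, then $h_{w_j}(b)\le2\varepsilon<h_{w_j}(w_j)$. Since $w_j\in[b,z]$, we get $h_{w_j}(z)>\varepsilon$. The cut removes $z$, so the probe rejects before moving on. A cut made at $w_J=z$ also removes $z$. Finally, there are $\mathcal O(L\delta/\varepsilon)$ waypoints, each current for $\mathcal O(L/p)$ rounds. ∎

The fraction in the definition of $d_t$ is affine in $u$, with gradient $(y_{t+1}-y_t)/\eta$ of norm at most one. So $d_t$ is convex and $2$-Lipschitz on $\mathcal B_2$. By (2), $d_t\ge0$ on $S_t$. Since $0\le d_t(y_t)\le1$, we have $|d_t|\le9$ on $\mathcal B_2$. Consequently $\hat\sigma_t$ is convex and $10T$-Lipschitz on $\mathcal B_2$, and

$$T^\rho+\kappa\,\mathrm{dist}(u,S)^2\le\hat\sigma_t(u)\le26T.\tag{4}$$

Write $\ell_t(u)=f_t(u)-f_t(y_t)$. For every interval $I$ of rounds and every $u\in\mathcal B_2$, telescoping gives

$$\Big|\sum_{s\in I}d_s(u)-\sum_{s\in I}\ell_s(u)\Big|\le9\sqrt T.\tag{5}$$

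Every cut contains $\{\nu\le\varepsilon\}$, so $\mathcal C+\mathcal B_{1/T}\subseteq K_t$. The set $\mathcal P_t$ is the unit sublevel set of the convex function $(x,\lambda)\mapsto\lambda\hat\sigma_t(x/\lambda)$ on the cone over $K_t\times\{1\}$. It is therefore a convex body, and it decreases with $t$. By (4),

$$\mathrm{vol}\,\mathcal P_t=\frac1{n+1}\int_{K_t}\hat\sigma_t(u)^{-n-1}\,du\quad\text{lies between }\Omega(T^{-2n-1})\text{ and }\mathcal O(1).\tag{6}$$

Let $\mu_t=\min_{K_t}\hat\sigma_t$, which is nondecreasing in $t$.

**Lemma A.2 (Phases).**

1. *In a phase starting at round $s$, we have $|V|=\mathcal O(L^{2n+2})$ and $2\gamma\bar c+(1-2\gamma)\mathcal P_s\subseteq\mathrm{conv}\,V$.*
2. *In that phase, $\Delta_c\le(n+2)\mu_s$, and every $(z,1)/\Delta\in V$ has $\Delta\le(n+2)L^2\mu_s$.*
3. *Only $\mathcal O(L)$ phases reach Step 3, and the period contains $\mathcal O(L^{4n+5})$ securing probes.*
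4. *The number $\tau_t$ of securing rounds before round $t$ is $\mathcal O(\sqrt{\kappa\mu_t}/L)$.*

*Proof.* **Part 1.** Let $P=\mathcal P_s-\bar c$. By (C2), $\mathcal W\subseteq P\subseteq(n+1)\mathcal W$, so comparing volumes gives $|V|=\mathcal O(\gamma^{-n-1})$. By maximality, $(1-\gamma)P\subseteq\mathrm{conv}(V-\bar c)+\gamma P$. Subtracting support functions gives $(1-2\gamma)P\subseteq\mathrm{conv}(V-\bar c)$.

**Part 2.** The last coordinate ranges over $[0,1/\mu_s]$ on $\mathcal P_s$. By (C2), it is at least $1/((n+2)\mu_s)$ at $\bar c$. It is then at least $\gamma/((n+2)\mu_s)$ on $V$.

**Part 3.** A point $\bar z=\gamma\bar c+(1-\gamma)\bar u$ of $V$ is the centroid of $\gamma\mathcal P_s+(1-\gamma)\bar u\subseteq\mathcal P_s$. If its probe rejects at time $t$, then $\bar z\notin\mathcal P_t$, so some closed halfspace containing $\bar z$ misses $\mathcal P_t$. By (C1),

$$\mathrm{vol}\,\mathcal P_t\le(1-\gamma^{n+1}/e)\,\mathrm{vol}\,\mathcal P_s.$$

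If the phase ends in Step 3, then $\bar c\notin\mathcal P_t$, and the factor is $1-1/e$. By (6), these two events occur $\mathcal O(L^{2n+3})$ and $\mathcal O(L)$ times, respectively. At most one further phase is cut short by the end of the period. Each phase has at most $|V|$ securing probes.

**Part 4.** By Part 2, a securing probe launched before round $t$ has $\delta=\mathcal O(L\sqrt{\mu_t/\kappa})$. By Lemma A.1, its duration is

$$\mathcal O\big(L^2\cdot L\sqrt{\mu_t/\kappa}\cdot\kappa L^{-8n-17}\cdot L^{4n+8}\big)=\mathcal O\big(L^{-4n-6}\sqrt{\kappa\mu_t}\big).$$

Multiplying by the count in Part 3 proves the claim. ∎

### A.2 Key Geometric Property

**Lemma A.3 (Main).** *For all $t\le T+1$ and $u\in K_t$, we have $\sigma_t(u)\ge\frac12\hat\sigma_t(u)>0$.*

*Proof.* We use induction on $t$. It suffices to show that the negative parts of $d_1(u),\dots,d_{t-1}(u)$ sum to at most $\hat\sigma_t(u)/2$.

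**Case 1: securing rounds.** Since $d_s\ge0$ on $S$, (4) gives

$$d_s(u)\ge-2\,\mathrm{dist}(u,S)\ge-2\sqrt{\hat\sigma_t(u)/\kappa}.$$

By Lemma A.2(4) and $\mu_t\le\hat\sigma_t(u)$, these rounds contribute $\mathcal O(\hat\sigma_t(u)/L)$.

**Case 2: rounds in Step 3.** Fix a phase and a round $s<t$ in its Step 3. The point $\bar u=(u,1)/\hat\sigma_t(u)$ lies in $\mathcal P_t$, and hence in the body with which the phase started. By Lemma A.2(1), $2\gamma\bar c+(1-2\gamma)\bar u\in\mathrm{conv}\,V$.

Write this point as a positive multiple of $(w,1)$. All targets from $V$ have been accepted, so $w\in S_s$ and $d_s(w)\ge0$. Also, $w$ is the convex combination of $c$ and $u$ with weights proportional to $2\gamma/\Delta_c$ and $(1-2\gamma)/\hat\sigma_t(u)$. Convexity, $d_s(c)\ge0$ and $\gamma\le1/4$ give

$$d_s(u)\ge-4\gamma\,\hat\sigma_t(u)\,d_s(c)/\Delta_c.$$

Let $s_1\le s_2<t$ be the first and last such rounds of the phase. In both, $c\in A_s(\Delta_c)$. The induction hypothesis gives $\sigma_{s_1}(c)\ge0$, so

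$$\sum_{s=s_1}^{s_2}d_s(c)=\sigma_{s_2}(c)+d_{s_2}(c)-\sigma_{s_1}(c)\le\Delta_c+9\le2\Delta_c.$$

The phase thus contributes at most $8\gamma\hat\sigma_t(u)$, and there are $\mathcal O(L)$ such phases.

The two cases sum to $\mathcal O(\hat\sigma_t(u)/L)$, which is at most $\hat\sigma_t(u)/2$ for large $T$. ∎

### A.3 Cost Regret

Let $\bar f_s$ be the average of $f_s$ under the learner's distribution in round $s$. Then

$$\bar f_s=f_s(y_s)+\sum_{\text{running probes}}p\,\ell_s(w(s)),$$

where $w(s)$ denotes the current waypoint of the probe.

**Lemma A.4.** *For all $t\le T+1$ and $u\in\mathcal C$,*

$$\sum_{s<t}\big(\bar f_s-f_s(u)\big)\le\mathcal O(T^\rho)+\kappa\,\mathrm{dist}(u,S)^2-\tfrac14\hat\sigma_t(u).$$

*Proof.* Suppose that $x\in A_s(\Delta)$ throughout a non-empty interval $I$. Then $\Delta\ge T^\rho\ge\sqrt T$, and Lemma A.3 with (5) gives

$$\sum_{s\in I}\ell_s(x)\le\Delta+9+9\sqrt T=\mathcal O(\Delta).\tag{7}$$

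Now let $I$ be the interval of rounds before $t$ in which a given probe runs. We bound its cost $p\sum_{s\in I}\ell_s(w(s))$, and may assume $I\ne\emptyset$.

**Case 1: securing probes.** Here $\ell_s(w(s))\le\ell_s(z)+\delta$. By Lemma A.2, $\Delta=\mathcal O(L^2\mu_t)$ and $\delta|I|\le\delta\tau_t=\mathcal O(\mu_t)$. By (7), the probe costs at most $\mathcal O(L^{-4n-6}\mu_t)$. All securing probes together cost at most $\mathcal O(\mu_t/L)\le\hat\sigma_t(u)/4$.

**Case 2: surveying probes at level $k$.** Here $w(s)=(1-\xi_s)c+\xi_sz$, with $\xi_s\in[0,1]$ nondecreasing. By convexity,

$$\sum_{s\in I}\ell_s(w(s))\le\int_0^1\Big[\sum_{s\in I:\,\xi_s\le\xi}\ell_s(c)+\sum_{s\in I:\,\xi_s>\xi}\ell_s(z)\Big]d\xi.$$

Both inner sums run over intervals, so (7) bounds the integral by $\mathcal O(\Delta_c+\Delta_k)$. For $s\in I$ the set $A_s(\Delta_k)$ is non-empty, so $\Delta_c\le(n+2)\mu_s\le(n+2)\Delta_k$. The probe therefore costs at most $\mathcal O(p_k\Delta_k)$.

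A level has $\mathcal O(N_kL)$ probes and costs at most $\mathcal O(T^\rho/L^2)$. There are $\mathcal O(L)$ levels in each of $\mathcal O(L)$ phases, for a total of $\mathcal O(T^\rho)$.

Finally, (5) and the definition of $\sigma_t$ give

$$\sum_{s<t}\big(f_s(y_s)-f_s(u)\big)\le9\sqrt T+T^\rho+\kappa\,\mathrm{dist}(u,S)^2-\sigma_t(u).$$

Adding the probe costs and applying Lemma A.3 completes the proof. ∎

### A.4 Completion of a Survey

**Lemma A.5.** *The output $S'$ is non-empty, and $2\kappa\,\mathrm{dist}(u,S')^2\le\frac14\hat\sigma_{T+1}(u)$ for all $u\in\mathcal C$.*

*Proof.* We first show that every level satisfies

$$\kappa^2T^{-\rho}\delta_k^{(7-n)/2}=\mathcal O(T).\tag{8}$$

For $n\le7$ this follows from $\delta_k\le1$ and $\kappa^2=T^{1+\rho}$. For $n>7$, use $\delta_k^2\ge T^{\rho-a}/256$. The left side is then $\mathcal O(T^{\rho+(a-\rho)(n+1)/4})=\mathcal O(T)$.

Each thread makes $\mathcal O(L)$ tests, and $N_k=\mathcal O(\delta_k^{-(n-1)/2})$. By Lemma A.1 and (8), the duration of level $k$ is

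$$\mathcal O\Big(\frac{L^3\delta_k}{\varepsilon p_k}\Big)=\mathcal O\Big(L^{-8n-11}\kappa^2T^{-\rho}\delta_k^{(7-n)/2}\Big)=\mathcal O(T/L^3).$$

All levels together need $\mathcal O(T/L^2)$ rounds. By Lemma A.2(4) and (4), only $\mathcal O(T/L)$ rounds are spent securing. The other rounds belong to Step 3 of $\mathcal O(L)$ phases. One of these steps lasts $\Omega(T/L)$ rounds, and thus completes all levels. Consider that phase. Since its point $c$ was accepted, $S'\ne\emptyset$.

Fix $u\in\mathcal C$. We claim that if $\Delta_k\ge2\hat\sigma_{T+1}(u)$, then after level $k$ the point $u$ is within $2\delta_k$ of the convex hull of the accepted points. By (4), such a level is run.

The ball $u+\mathcal B_{1/T}$ lies in every $K_t$, and on it $\hat\sigma_t\le\hat\sigma_{T+1}(u)+10\le\Delta_k$. So the ball lies in every set returned at level $k$. It also lies in $D_k$. For $k=0$ this holds because $D_0=\mathcal B_2$, and for $k\ge1$ it follows by induction from $2\delta_{k-1}+1/T\le6\delta_k$. Lemma 2.2 now proves the claim.

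Let $k\ge0$ be the smallest integer with $\Delta_k<2\hat\sigma_{T+1}(u)$. Then $\mathrm{dist}(u,S')\le4\delta_k$. This is trivial for $k=0$ and follows from the claim at level $k-1$ otherwise. Hence

$$2\kappa\,\mathrm{dist}(u,S')^2\le32\kappa\delta_k^2=\Delta_k/8\le\hat\sigma_{T+1}(u)/4.\qquad∎$$

### A.5 Combining the Periods

*Proof of Theorem 3.1.* The tolerances of consecutive periods satisfy $\varepsilon_T\le2\varepsilon_{2T}$. Since $\nu\le\varepsilon_T$ on $S'$, this polytope is a valid input for the next period.

**Extra rounds.** A waypoint that needs an extra round was current for at least $1/p$ rounds, with selection probability $p$ in each. These probabilities sum to at most one per round, so a period has at most $T$ extra rounds.

Moreover, $N_k=\mathcal O(T^{(a-\rho)(n-1)/4})\le T$, so at most $T^2$ waypoints are ever current. Conditionally on its start, each needs an extra round with probability at most $(1-p)^{3L/p}\le T^{-3}$. The expected number of extra rounds over all periods is thus $\mathcal O(1)$.

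**Feasibility.** Period $T$ ends by time $4T+\mathcal O(1)$ of the interaction. Lemma A.1 gives the stated rate.

**Regret.** The environment is non-reactive, so $\bar f_s$ is the conditional expectation of $f_s(x_s)$ given the past and $f_s$. Replacing $f_s(x_s)$ by $\bar f_s$ therefore preserves the expected regret. Each initial or extra round contributes at most $4$.

For the other rounds, sum Lemma A.4 over the periods. The parameter $\kappa$ at most doubles from one period to the next. By Lemma A.5, the negative term of each completed period therefore cancels the distance term of the next one. The first distance term is $\mathcal O(1)$. Periods begun by time $t$ have length at most $t+T_0$, so the remaining terms sum to $\mathcal O(t^\rho)$. This bound holds on every path for all $u\in\mathcal C$ at once, and hence for the best $u$ in hindsight. ∎

*Proof of Theorem 3.2.* Set $a=\rho$ and omit the surveys, so that Step 3 only waits. Keep the durations of the waypoints, but play a waypoint in every round in which it is current. Lemmas A.1–A.3 are unchanged, and $S'\ne\emptyset$ because $\tau_{T+1}<T$.

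Since $\kappa=T^\rho\le\mu_t$, the probes cost at most $4\tau_t=\mathcal O(\mu_t/L)$. So Lemma A.4 holds with $\bar f_s=f_s(x_s)$. Its distance term is now $\mathcal O(T^\rho)$, and summing over the periods completes the proof. ∎

## B Proof of Theorem 4.1

Suppose that a learner satisfies (1), and put $\varepsilon_t=Ct^{-a}$. Hidden constants may now depend on $n,\rho,a,C$, but not on $\delta$ or $T$. Since $a>\rho\ge1/2$, we have $\sum_{s\le t}\varepsilon_s=\mathcal O(t^\rho)$. We run the learner on the base instance, where the constraint $g_0$ gives

$$\|x_t\|^2\le1+16\varepsilon_t,\qquad\|x_t\|\le1+8\varepsilon_t.\tag{9}$$

### B.1 A Speed Limit

Call round $s$ a *visit* to $U_j$ if $x_s\in U_j$. Define the work done there by

$$W_j(t)=\sum_{s\le t:\ x_s\in U_j}\min\{1,\,64\varepsilon_s/\delta\}.$$

**Lemma B.1.** *Almost surely, $W_j(t)<1$ implies $\theta_j^\top x_t\le1-\delta/8+8\varepsilon_t$.*

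*Proof.* Run the learner also on every instance $(j,\zeta)$ with rational $\zeta$, using the same random bits and the same rule for the costs. Almost surely the violation bound holds in all of these countably many runs.

Suppose $W_j(t)<1$, so that the visits $s\le t$ to $U_j$ satisfy $\sum\varepsilon_s<\delta/64$. For such a visit let $H_s=\delta-16\sum_{s'}\varepsilon_{s'}$, where the sum is over the visits $s'<s$. We show by induction that

$$\psi_j(x_s)\ge H_s-16\varepsilon_s\ge3\delta/4.$$

If this fails at $s$, choose a rational $\zeta>0$ with $\psi_j(x_s)+16\varepsilon_s<\zeta<H_s$. All earlier visits have $\psi_j\ge H_s>\zeta$, so constraint $j$ is reported there in neither the base instance nor instance $(j,\zeta)$. Outside $U_j$ the two instances agree. Both runs therefore play the same $x_s$.

By (3) and (9), $\|x_s-\theta_j\|^2\le\delta+32\varepsilon_s\le2\delta$, so the bump equals one at $x_s$. The violation in instance $(j,\zeta)$ is then at least $(\zeta-\psi_j(x_s))/16>\varepsilon_s$, a contradiction.

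If $x_t\in U_j$, we conclude that

$$1+\theta_j^\top x_t\le\|x_t+\theta_j\|\le\sqrt{4-3\delta/4}\le2-\delta/8.$$

Otherwise $\|x_t-\theta_j\|^2\ge4\delta$, and (9) gives $\theta_j^\top x_t\le1+8\varepsilon_t-2\delta$. ∎

### B.2 The Environment

In rounds $t\le T$ the cost is $f_t(x)=\lambda_te_1^\top x$, with $\lambda_t\in[0,1]$ chosen below. Let $\chi_t$ indicate the event $x_t\in\bigcup_jU_j$, on which $e_1^\top x_t\ge-1/2$. By (9), the regret of round $t$ against $-e_1$ is at least $\lambda_t\chi_t/2-8\varepsilon_t$. Hence

$$\mathbb E\sum_{s\le t}\lambda_s\chi_s=\mathcal O(t^\rho)\qquad(t\le T).\tag{10}$$

**Lemma B.2.** *Let $\tau=\lfloor\delta/(256\varepsilon_T)\rfloor$. If $\sum_j\mathbb EW_j(T)\le N/4$, then*

$$\delta\tau=\mathcal O\Big(\mathbb E\sum_{t\le T}\lambda_t+(T+\tau)^\rho\Big).\tag{11}$$

*Proof.* Choose in advance an index $j$ with $\mathbb EW_j(T)\le1/4$, and use the cost $-\theta_j^\top x$ in rounds $T+1,\dots,T+\tau$. With probability at least $1/2$ we have $W_j(T)\le1/2$, and then $W_j(T+\tau)\le3/4$. By Lemma B.1 and (9), the expected regret against $\theta_j\in\mathcal C$ is at least

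$$\frac{\delta\tau}{16}-2\,\mathbb E\sum_{t\le T}\lambda_t-8\sum_{t\le T+\tau}\varepsilon_t.$$

Comparing with (1) gives (11). ∎

### B.3 Choice of Parameters

In each case below, (10) implies $\mathbb E\sum_{s\le t}\chi_s=\mathcal O(t^\rho(1+t/M))$ for $t\le T$, where either $M=\infty$, or $M$ is finite and $a<1$. Summing over dyadic blocks gives

$$\sum_j\mathbb EW_j(T)=\mathcal O\Big(\sum_{t=2^k\le T}t^\rho\Big(1+\frac tM\Big)\min\Big\{1,\frac{t^{-a}}\delta\Big\}\Big)=\mathcal O(\delta^{-\rho/a})+\mathcal O\Big(\frac{T^{1+\rho-a}}{M\delta}\Big).\tag{12}$$

All three cases have $\rho/a<(n-1)/2$. So there is a constant $\delta_*>0$ such that the first term is at most $N/8$ whenever $\delta\le\delta_*$. We now let $T\to\infty$.

**Case 1 ($n=2$, $a>2\rho$).** Take $\delta=\delta_*$, $\lambda_t=1$ and $M=\infty$. Then (11) reads $T^a=\mathcal O(T+T^{a\rho})$. This is false, since $a>1$ and $\rho<1$.

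**Case 2 ($n\ge3$, $a>a_n$).** Decreasing $a$ weakens (1), so we may assume $a<1$. Take $\delta=\delta_*$ if $n\le7$, and $\delta=T^{(\rho-a_n)/2}$ if $n>7$. Set

$$M=\delta^2T^a/\ln^2T,\qquad\lambda_t=\min\{1,M/t\}.$$

The weights are nonincreasing and $1/\lambda_t\le1+t/M$, so (12) applies. Its second term, divided by $N$, is

$$\mathcal O\big(T^{1+\rho-2a}\,\delta^{(n-7)/2}\ln^2T\big)=\mathcal O\big(T^{2(a_n-a)}\ln^2T\big)\longrightarrow0.$$

Thus Lemma B.2 applies for large $T$. The left side of (11) is $\Theta(\delta^2T^a)$. Its right side is $\mathcal O(M\ln T+T^\rho)=o(\delta^2T^a)$, a contradiction.

**Case 3 ($n\ge3$, $a>\rho$).** Take $\delta=\delta_*$ and the reactive rule $\lambda_t=\chi_t$. By (10), $\mathbb E\sum_{s\le t}\chi_s=\mathcal O(t^\rho)$, so we may take $M=\infty$. Then (11) reads $T^a=\mathcal O(T^\rho+T^{a\rho})$, which is false.

Finally, every run of a deterministic learner against a reactive environment is also its run on some fixed cost sequence. A deterministic learner satisfying (1) on all fixed sequences would therefore satisfy it against this reactive rule, which we have just excluded. ∎
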